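# On the Acquisition Time and Statistical Efficiency of the Spherical EVD Tracker in High Dimension

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Karasalo's spherical (noise-averaged) eigenvalue decomposition (EVD) tracker, which the Proteus algorithms approximate, is analyzed from a cold start with gain $1/k$ as the dimension $N$ grows. The data are real and i.i.d., with a fixed number of sub-Gaussian signal components of fixed strengths $\theta_i$ in white Gaussian noise. The tracked rank is fixed and at least the signal rank, and the time horizon is any power of $N$. With probability tending to one, 1) the $i$th signal eigenvector is acquired abruptly after $(1+o(1))N\ln^2N/(8\theta_i^2)$ samples, 2) away from these instants the error follows an explicit curve, and 3) once $k\gg N\ln^2N$, the tracker reproduces the signal subspace of the exact sample EVD up to a vanishing fraction of the statistical error. In the rank-one case and from the same initial state, Proteus-2 needs polynomially more samples, and so does Proteus-1 if $\theta_1<1/2$.**

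*Index Terms*—**EVD tracking, high-dimensional asymptotics, ODE method, streaming PCA, subspace tracking.**

## I. Introduction

A subspace tracker should deliver, from $O(Nr)$ stored numbers, what the EVD of the full $N\times N$ sample covariance matrix would deliver. A basic way to attempt this is due to Karasalo [12]: after each rank-one update, keep the $r$ dominant eigenpairs and replace the other eigenvalues by their mean. This spherical update underlies the trackers of [8], and the Proteus algorithms [7] approximate it by plane rotations. Trackers of this family were analyzed by the ODE method in [6] and [8]. That method holds $N$ fixed and discards all terms of second order in the gain. It identifies the limit of the iterates, but not the number of samples needed to find a signal or the price paid for discarding the noise eigenvectors.

This correspondence determines both quantities for the spherical tracker with gain $1/k$. We consider i.i.d. real data with $p\le r$ signal eigenvectors $v_i$ of signal-to-noise ratios $\theta_i$ in white Gaussian noise. The ranks and the $\theta_i$ are fixed, $N\to\infty$, and $k$ is at most a power of $N$. Let $U_k$ be the tracked basis. We prove the following.

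1) The vector $v_i$ passes from being almost orthogonal to the tracked subspace to lying almost inside it at time $(1+o(1))k_i$, where
$$k_i=\frac{N\ln^2N}{8\theta_i^2}.\tag{1}$$

2) Afterwards, outside short windows around $k_1,\dots,k_p$,
$$\|(I-U_kU_k^T)v_i\|^2=(1+o(1))\,N\,\frac{(1+\theta_i)(k-k_i)+2k_i}{\theta_i^2(k-k_i)^2}.\tag{2}$$

3) For $k\gg N\ln^2N$, the error vectors of the tracker and of the exact EVD agree to leading order on the same data.

The tracker is told neither the noise power, nor the $\theta_i$, nor $p$. Its behavior comes from second-order terms, which give each idle eigenvector an effective step size $(2Nk)^{-1/2}$ until it meets a signal. We also show, for $r=p=1$, that the Proteus approximations can be polynomially slower.

The exact EVD begins to correlate with $v_i$ at $k=N/\theta_i^2$ [13], so the tracker is later by the factor $\frac18\ln^2N$. Finite-sample theory for streaming methods mainly concerns Oja's algorithm [1], [10], [11]. Those bounds match the order of batch error bounds, up to logarithmic factors, with a gain chosen from the eigenvalue gap. Averaging has recently been proposed to avoid that choice [14]. High-dimensional ODEs for Oja's algorithm, GROUSE and PETRELS are derived in [16]; see also the survey [2]. They cover $O(N)$ samples and are informative only from a correlated start. Escape from an uncorrelated start is analyzed for stochastic gradient methods with prescribed step sizes in [4] and, for several spikes, in [3]. We borrow from these works the reduction to a few summary statistics and their splitting into drift and martingale parts. The new difficulty is that the step size here is a random matrix generated by the algorithm, and it changes by an unbounded factor at each acquisition. To our knowledge, none of 1)–3) was known for this tracker, even for $r=1$.

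## II. Problem Formulation

### A. Overview of the Spherical Tracker

Let $\operatorname{sph}(R)$ be obtained from the symmetric matrix $R$ by replacing its $N-r$ smallest eigenvalues by their mean. The tracker is
$$R_0=0,\qquad R_k=\operatorname{sph}\big[(1-\gamma_k)R_{k-1}+\gamma_kx_kx_k^T\big],\qquad\gamma_k=1/k.\tag{3}$$
Let $\lambda_{1,k}\ge\dots\ge\lambda_{r,k}$ be the retained eigenvalues and $\lambda_{r+1,k}$ the averaged one. For $k\ge r$, write
$$kR_k=U_kM_kU_k^T+k\lambda_{r+1,k}I,$$
where $U_k$ is an orthonormal basis of the retained eigenspace. The symmetric matrix $M_k$ has eigenvalues $k(\lambda_{i,k}-\lambda_{r+1,k})$. We are free to choose the basis, so $M_k$ need not be diagonal.

For a single step, we omit the index $k$, mark updated quantities by $+$, and denote increments by $\Delta$. Put
$$x=x_{k+1},\qquad \xi=U^Tx,\qquad e=x-U\xi,\qquad \rho=\|e\|.$$
Then $U^+$ spans the dominant $r$-dimensional eigenspace of $UMU^T+xx^T$. Let $\mu\in[0,\rho^2]$ be the $(r+1)$th eigenvalue of this matrix. The eigenvalues of $M^+$ are its $r$ largest eigenvalues, each reduced by $\nu=\mu/(N-r)$. In particular, no eigenvalue of $M$ decreases by more than $\nu$ in one step.

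### B. Signal Model and Conventions

Since (3) is scale equivariant, we take the noise power to be one:
$$x_k=Vs_k+n_k,\qquad R^o=\mathbb E[x_kx_k^T]=I+V\Theta V^T.\tag{4}$$
Here $V=[v_1,\dots,v_p]$ has orthonormal columns, $1\le p\le r$, and the $n_k$ are i.i.d. $\mathcal N(0,I_N)$. The $s_k$ are i.i.d., independent of the noise, zero-mean and sub-Gaussian. Their law does not depend on $N$ and has covariance $\Theta=\operatorname{diag}(\theta_i)$, with $\theta_1\ge\dots\ge\theta_p>0$. Ties are allowed, and arithmetic is exact.

Fix any $a>2$. *All statements below hold simultaneously for $k\le N^a$, on an event whose probability tends to one as $N\to\infty$.* The positive constants $c,K$ and the $o(1)$ bounds are deterministic and uniform in $k$ and $V$. We put
$$L=\ln N,\qquad k_0=\lceil e^{\sqrt L}\rceil,\qquad \varepsilon=k^{-1/2}+N^{-1/2}.$$
The symbol $\tilde O$ hides a fixed power of $L$. For $k\ge k_0$, $\varepsilon$ is smaller than every power of $1/L$. We write $z=V^Tx$, $x_\perp=x-Vz$ and $\operatorname{sym}A=(A+A^T)/2$.

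Except with probability $O(e^{-cL^2})$, a new sample satisfies $|\|x\|^2-N|\le L\sqrt N$, and its projection on a unit vector determined by the past is at most $L$ in magnitude. We use boundedly many such vectors per step, so we assume these bounds throughout. In particular, $\nu\le2$.

The symbol $\mathcal M(b_k)$ denotes a martingale difference that is $\tilde O(b_k)$ under these bounds. All of ours are polynomials of bounded degree in such projections and in $\|x\|^2-N$, with coefficients determined by the past. Truncation and Azuma's inequality give
$$\sum_{j\le k}\mathcal M(b_j)=\tilde O\Big(\big(\textstyle\sum_{j\le k}b_j^2\big)^{1/2}\Big)\tag{5}$$
at all times. When the size bound depends on a hypothesis about the state, the sum is stopped as soon as that hypothesis fails.

We use three matrix facts from [5]. The square root is operator monotone. For positive semidefinite matrices, $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$. The modulus $A\mapsto(A^TA)^{1/2}$ is $\sqrt2$-Lipschitz in the Frobenius norm.

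### C. Second-Order Expansion of the Update

Define
$$D=M-NI,\quad B=UD,\quad Q=V^TU,\quad Y=V^TB=QD,$$
$$B_\perp=B-VY,\quad C=B_\perp^TB_\perp,\quad F=I-QQ^T.$$
The error in (2) is $F_{ii}$. We have $D^2=C+Y^TY$. When $C\succ0$, the matrix inversion lemma gives
$$F=(I+YC^{-1}Y^T)^{-1},\qquad D^{-2}Y^T=C^{-1}Y^TF.\tag{6}$$
Finally, let $\Gamma=I+Q^T\Theta Q$ and $\Psi=ND^{-1}\Gamma D^{-1}$.

*Lemma 1:* If $k\ge k_0$ and $D\succeq L^{-2}\sqrt{Nk}\,I$, then $U^+$ can be chosen so that
$$\begin{aligned}\Delta B={}&x\xi^T-\frac{\rho^2}{N-r}U+\frac N2U\xi\xi^TD^{-1}+(\|x\|^2-N)x\xi^TD^{-1}\\&+\frac{\varepsilon}{\sqrt k}\big[x\,\tilde O(1)+\sqrt N\,U\,\tilde O(1)\big],\end{aligned}\tag{7}$$
where the two remainders have sizes $1\times r$ and $r\times r$.

*Proof:* Since $\mu\le N+L\sqrt N$, we have $M-\mu I\succeq D/2$. Hence the discarded eigenvector can be written as $e-\rho^2Uh$. Its eigenvalue equation reads
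$$(M-\mu I+\xi\xi^T)h=\xi,\qquad\mu=\rho^2(1-\xi^Th).$$
These relations give, in turn, $h=\tilde O((Nk)^{-1/2})$, $\mu=N+\tilde O(\sqrt N)$ and
$$Dh=\xi+\tilde O(k^{-1/2}),\qquad \nu=\rho^2/(N-r)+\tilde O((Nk)^{-1/2}).\tag{8}$$
The columns of $U+eh^T$ are orthogonal to the discarded eigenvector. We therefore take $U^+=(U+eh^T)J^{-1/2}$, with $J=I+\rho^2hh^T$. From $B^+=[UMU^T+xx^T-(N+\nu)I]U^+$ we obtain $B^+=\hat BJ^{-1/2}$, where
$$\hat B=B+x\xi^T-\nu U+(N+\nu)U\xi h^T+(\rho^2-N-\nu)xh^T.$$
Moreover,
$$J^{-1/2}=I-\tfrac N2(1+\tilde O(\varepsilon))hh^T,\qquad \hat Bh=U\xi+U\tilde O(k^{-1/2})+x\,\tilde O((Nk)^{-1/2}).$$
Multiplying out and using (8) gives (7). □

The leading increment $x\xi^T=xx^TU$, in which $U$ is the polar factor of $B$, resembles the natural power method [9].

## III. High-Dimensional Convergence Analysis

### A. The Algorithm's ODE

The first steps are not small perturbations and are treated separately.

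*Lemma 2:* We have $Q_k=\tilde O(\sqrt{k/N})$ for all $k\ge r$, and
$$cL^{-1}\sqrt{Nk_0}\,I\preceq D_{k_0}\preceq KL\sqrt{Nk_0}\,I.$$

*Proof:* The range of $U_k$ lies in that of $X_k=[x_1,\dots,x_k]$. For $k\le N/4$, the Gaussian matrix $(I-VV^T)X_k$ has smallest singular value at least $\sqrt N/4$, except with exponentially small probability [15]. Also, $V^TX_k=\tilde O(\sqrt k)$. This proves the first claim, which is trivial for $k>N/4$.

Now let $r\le k<k_0$. Choose $a_\pm=N\pm KL\sqrt N$ so that the spectrum of $M_r$ and all the $\|x_j\|^2$ lie in $[a_-+\sqrt N,a_+]$. Since $2k_0<\sqrt N$, we have $M\succ a_-I$ throughout. The nonzero eigenvalues of $UMU^T+xx^T$ are those of
$$\begin{bmatrix}M&b\\b^T&\|x\|^2\end{bmatrix},\qquad b=M^{1/2}\xi.\tag{9}$$
Let $u=\max(\lambda_{\max}(M)-a_+,0)$. Comparison with a $2\times2$ matrix bounds the largest eigenvalue of (9) by $a_++(u^2+2\|b\|^2)^{1/2}$. By induction, $\|b\|^2\le KNL^2$ and all eigenvalues of (9) are at most $a_-+\ell$, with $\ell=KL\sqrt{Nk_0}$. This proves the upper bound.

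Replace the corner of (9) by $a_-$, which can only lower the eigenvalues. For $\lambda>a_-$, the resulting matrix has as many eigenvalues above $\lambda$ as $M+bb^T/(\lambda-a_-)$, by inertia of the Schur complement. Its $j$th eigenvalue, for $j\le r$, is therefore at least that of $M+bb^T/\ell$. So the new basis can be chosen to make
$$M^+\succeq M+bb^T/\ell-2I.$$
The conditional mean of $bb^T$ is $M^{1/2}\Gamma M^{1/2}\succeq NI/2$. By (5), $\sum bb^T\succeq Nk_0I/4$, and the lower bound follows. □

Let $k^*$ be the smaller of $\lfloor N^a\rfloor$ and the first $k\ge k_0$ at which one of the conditions
$$D\succ0,\qquad L^{-3}NkI\preceq C\preceq L^3NkI,\qquad\|F\|\le N/\sqrt k\tag{10}$$
fails. They hold at $k_0$ by Lemma 2, and they imply the hypothesis of Lemma 1. We extend the state to real times $t$ as a step function.

*Lemma 3:* On $[k_0,k^*]$ there are Lipschitz functions $\bar Y=Y+\tilde O(\sqrt t)$ and $\bar C=C+\tilde O(\varepsilon Nt)$, equal to $Y$ and $C$ at $k_0$, such that almost everywhere
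$$\frac{d\bar Y}{dt}=\Theta\bar Q+\tfrac12\bar Y\bar\Psi+\tilde O(\varepsilon),\qquad
\frac{d\bar C}{dt}=N\bar\Gamma+\operatorname{sym}(\bar C\bar\Psi)+\tilde O(\varepsilon N).\tag{11}$$
Here $\bar D=(\bar C+\bar Y^T\bar Y)^{1/2}$, $\bar Q=\bar Y\bar D^{-1}$, and $\bar\Gamma,\bar\Psi$ are computed from $\bar Q,\bar D$.

*Proof:* Given the past, $x\xi^T$, $\xi\xi^T$ and $\rho^2$ have means $U+V\Theta Q$, $\Gamma$ and $N-r+\operatorname{tr}(\Theta F)$. Let $A=\tilde O(1)$ have boundedly many columns and be determined by the past. Put $b=1+\|A^TU\|\sqrt{N/k}$. For $k<k^*$, (7) and (10) give
$$A^T\Delta B=A^T(V\Theta Q+\tfrac12B\Psi)+\mathcal M(b)+\tilde O(b/\sqrt k).\tag{12}$$

For $A=V$, Lemma 2 gives $b=\tilde O(1)$. Hence
$$\Delta Y=\Theta Q+\tfrac12Y\Psi+\mathcal M(1)+\tilde O(k^{-1/2}).$$
Since $Y\Psi=NQ\Gamma D^{-1}=\tilde O(1)$, this also shows that $Y=\tilde O(k)$.

For $A=B_\perp/\sqrt{Nk}$ we have $b=\tilde O(\varepsilon\sqrt N)$. In addition, (7) gives $\Delta B=x\xi^T+\tilde O(\varepsilon\sqrt N)$, so $\Delta B_\perp^T\Delta B_\perp=N\xi\xi^T+\tilde O(\varepsilon N)$. Hence
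$$\Delta C=N\Gamma+\operatorname{sym}(C\Psi)+\mathcal M(\varepsilon N\sqrt k)+\tilde O(\varepsilon N).$$

Define $\bar Y$ and $\bar C$ by integrating these two drifts from $k_0$. By (5), they are as close to $Y$ and $C$ as claimed. The matrix $D$ is the modulus of $[Y^T,C^{1/2}]^T$, so (10) gives $\bar D-D=\tilde O(\varepsilon\sqrt{Nt})$. It follows that
$$\bar Q-Q=[\bar Y-Y+Q(D-\bar D)]\bar D^{-1}=\tilde O(\varepsilon),\qquad\bar\Psi-\Psi=\tilde O(\varepsilon/t).$$
Substitution in the drifts gives (11). □

We now introduce the fictitious time $\tau=\sqrt{2t/N}$ and the normalized variables
$$Z=\frac{\bar Y}{\sqrt{2Nt}},\qquad G=I+E=\frac{\bar C}{2Nt},\qquad\Lambda=(G+Z^TZ)^{1/2}.$$
From here on, $Q=Z\Lambda^{-1}$, $\Gamma$ and $F$ denote the smoothed quantities, and actual values carry the index $k$. Note that $\|Q\|\le1$. Put $\Phi=\Lambda^{-1}\Gamma\Lambda^{-1}=2t\bar\Psi$. With a prime denoting $d/d\tau$, (11) becomes
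$$Z'=\Theta Q+\tau^{-1}Z(\tfrac12\Phi-I)+\tilde O(\varepsilon),\tag{13}$$
$$(\tau^2E)'=\tau[\mathcal E+\tilde O(\varepsilon)],\qquad\mathcal E=\Gamma+\operatorname{sym}(G\Phi)-2I.\tag{14}$$
Here $\varepsilon=N^{-1/2}(1+\sqrt2/\tau)$. The time $k_0$ corresponds to $\tau_0=N^{-1/2+o(1)}$, and $k_i$ corresponds to $\tau_i=L/(2\theta_i)$. All the $\tau_i$, $1\le i\le p$, lie between
$$\tau_-=L/(7\theta_1)\qquad\text{and}\qquad\tau_+=L/\theta_p.$$

### B. Behavior Before the First Acquisition

Let $Z_i$ be the $i$th row of $Z$, and let $\sigma_1\ge\dots\ge\sigma_p$ be the singular values of $Z$.

*Lemma 4:* For $\tau_0\le\tau\le\tau_-$,
$$\|Z_i\|\le N^{-1/2+o(1)}e^{\theta_i\tau}.\tag{15}$$
On $[1,\tau_-]$, $E=\tilde O(N^{-1/2})$. From $\tau=1$ until time $k^*$,
$$\tfrac13I\preceq G\preceq KI.\tag{16}$$
Only the third condition in (10) can fail at $k^*$, so $k^*>N^2$.

*Proof:* We work up to time $k^*$. As long as $\|Z\|\le N^{-1/3}$, we have $\mathcal E=\tilde O(\|Z\|^2)=\tilde O(\varepsilon)$. Then (14) gives
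$$\tau^2G=\tau_0^2G(\tau_0)+(\tau^2-\tau_0^2)I+\tilde O(\varepsilon\tau^2).\tag{17}$$
Let $f=\tau_0^2\lambda_{\min}(G(\tau_0))+\tau^2-\tau_0^2$. By Lemma 2, both $f/\tau^2$ and the spectrum of $G$ lie in $[cL^{-2},KL^2]$. Also, $\Lambda^2\succeq(1-o(1))f\tau^{-2}I$ and $\Gamma=I+o(1)$. Consequently,
$$\|\Lambda^{-1}\|\le2(\sqrt f)',\qquad\frac{\|\Phi\|}{2\tau}-\frac1\tau\le\frac12\Big(\ln\frac f{\tau^2}\Big)'.$$
Thus (13) amplifies by a factor $\tilde O(1)$ at most on any subinterval of $[\tau_0,1]$. The initial value is $\tilde O(\tau_0)$ and the forcing has integral $\tilde O(N^{-1/2})$. This proves (15) up to $\tau=1$.

For $\tau\ge1$, (17) gives $E=\tilde O(N^{-1/2})$, and (13) gives
$$\|Z_i\|'\le(\theta_i+o(1))\|Z_i\|+\tilde O(N^{-1/2}).\tag{18}$$
This implies (15). Up to $\tau_-$, the right side of (15) is at most $N^{-5/14+o(1)}$, so the condition $\|Z\|\le N^{-1/3}$ persists.

At all times, evaluating (14) on an eigenvector of $G$ gives $(\tau^2\lambda_{\min}(G))'\ge(1-o(1))\tau$, because $\Gamma\succeq I$ and $\Phi\succeq0$. This proves the lower bound in (16). Since $\|G^{1/2}\Lambda^{-1}\|\le1$, we then have $(\tau^2\|G\|)'\le K\tau(1+\|G\|^{1/2})$ for $\tau\ge1$, which proves the upper bound.

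Hence the second condition in (10) cannot fail. The first cannot fail either, since $\lambda_{\min}(D)\ge L^{-3/2}\sqrt{Nk}$ before $k^*$ and it decreases by at most 2 per step. The third is automatic for $k\le N^2$. □

The next lemma shows that the noise seeds all $p$ signals in linearly independent directions.

*Lemma 5:* $\sigma_j(\tau_-)\ge N^{-1/2-o(1)}e^{\theta_j\tau_-}$ for $j=1,\dots,p$.

*Proof:* Let $N\le k<k_-=\lfloor N\tau_-^2/2\rfloor$. By Lemmas 3 and 4, $\|Q_k\|\le N^{-1/3}$ and $D_k=\sqrt{2Nk}\,(I+\tilde O(N^{-1/2}))$.

Write $(I-VV^T)U_k=U_\perp(I-Q_k^TQ_k)^{1/2}$, where $U_\perp$ has orthonormal columns orthogonal to $V$. Put $g_{k+1}=U_\perp^Tn_{k+1}$. Given the past, $g_{k+1}$ is standard Gaussian and independent of $z_{k+1}$. The pairs $(z_k,g_k)$, $k>N$, are therefore i.i.d. and independent of $Y_N$. Moreover, $\xi=g_{k+1}+\tilde O(N^{-1/3})$.

Multiply (7) by $V^T$. Up to $\tilde O(N^{-5/6})$, the fourth term becomes $(\|x_\perp\|^2-N)z_{k+1}g_{k+1}^TD_k^{-1}$. This has conditional mean zero, since $z$ is centered and independent of $x_\perp$. We obtain
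$$Y_{k+1}=\Big(I+\frac{\Theta}{\sqrt{2Nk}}+\frac I{4k}\Big)Y_k+z_{k+1}g_{k+1}^T+\mathcal M(N^{-1/3})+\tilde O(N^{-5/6}).$$
Let $\Omega_k$ be the product of the diagonal factors from time $N$ to time $k-1$. By (5),
$$\Omega_{k_-}^{-1}Y_{k_-}=Y_N+\sum_{N<k\le k_-}\Omega_k^{-1}z_kg_k^T+\tilde O(N^{1/6}).\tag{19}$$

Condition on $Y_N$ and all the $z_k$. The sum in (19) has independent Gaussian columns with covariance $\sum\Omega_k^{-1}z_kz_k^T\Omega_k^{-1}$. By (5), the terms with $k\le2N$ already make this at least $cNI$. So the first two terms on the right of (19) have the law of $\sqrt{cN}(A+\mathcal G)$, where $\mathcal G$ is a standard Gaussian $p\times r$ matrix independent of $A$.

Since $p\le r$, each row of $A+\mathcal G$ is at distance at least $1/L$ from the span of the other rows, except with probability $O(1/L)$. The smallest singular value of (19) is then at least $c\sqrt N/L$. The first $j$ diagonal entries of $\Omega_{k_-}$ are at least $ce^{\theta_j\tau_-}$. Restricting to the first $j$ rows and using Lemma 3 proves the claim. □

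### C. Decoupling by Lyapunov's Method

In (13), $Z$ is multiplied on the left by $\Theta$ and on the right by $\Lambda^{-1}$. A flow of this kind can drive a singular value to zero. After one acquisition, $E$ is generally of order one, while the singular values belonging to weaker signals are still negative powers of $N$. The following lemma protects them: $E$ can be large only in directions where $Z$ is large.

*Lemma 6:* Let $\eta=L^{-1/4}$ and $\beta(\tau)=N^{-1/2}e^{\theta_p\tau/4}$. On $[\tau_-,\tau_+]$, every unit vector $w\in\mathbb R^r$ satisfies
$$\|Ew\|\le\eta\|Zw\|+\beta.\tag{20}$$

*Proof:* We first derive some algebraic estimates that use only (16). Let
$$H=I-Z(\Lambda^2+\Lambda)^{-1}Z^T=F+Q(I+\Lambda)^{-1}Q^T,\qquad\omega=\|H^{1/2}Zw\|.$$
We have $F\preceq H\preceq I$ and $Q(I+\Lambda)^{-2}Q^T\preceq H$. Since $\Lambda^2\succeq Z^TZ$ and $\Lambda\succeq(Z^TZ)^{1/2}$, we also have
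$$H\succeq\big(I+(ZZ^T)^{1/2}\big)^{-1}.\tag{21}$$
The identity $\Lambda^{-1}=I-(\Lambda^2+\Lambda)^{-1}(Z^TZ+E)$ gives $Q=HZ-Q(I+\Lambda)^{-1}E$. Hence
$$\|Qw\|\le\omega+\|Ew\|,\qquad(Zw)^TQw\ge\omega^2-\omega\|Ew\|.\tag{22}$$

Next,
$$I-\Lambda^{-1}=(I+\Lambda^{-1})^{-1}\Lambda^{-2}(Z^TZ+E).$$
By (6), $\Lambda^{-2}Z^T=G^{-1}Z^TF$ and $\|G^{-1/2}Z^TF^{1/2}\|\le1$, so $\|\Lambda^{-2}Z^TZw\|\le K\omega$. Thus each of the bounded matrices $G$, $\Gamma$ and $\Lambda^{-1}$ moves $w$ by at most $K(\omega+\|Ew\|)$. By telescoping, so does any product of at most four of them. Since $Z\Phi=Q\Gamma\Lambda^{-1}$, we conclude that
$$\|\mathcal Ew\|+\|Z\Phi w\|\le K(\omega+\|Ew\|).\tag{23}$$

On the present interval, $N^{-1/2+c}\le\beta\le N^{-1/4}$. In particular, $E(\tau_-)$ and the forcing terms in (13) and (14) are at most $\beta/L$, and (20) holds strictly at $\tau_-$. Suppose that (20) holds for all unit vectors up to some time $\tau$. A right singular vector $w_j$ of $Z$ with singular value $\sigma_j\ge0$ then satisfies
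$$\|Ew_j\|\le\min(\eta\sigma_j,K)+\beta\le K\sqrt\eta\,\frac{\sigma_j}{\sqrt{1+\sigma_j}}+\beta.$$
Expanding $w$ in these $r$ vectors and using (21) gives
$$\|Ew\|\le K(\sqrt\eta\,\omega+\beta).\tag{24}$$

Fix $w$ and consider the Lyapunov function $\mathcal V=\frac12w^TZ^T\Theta^{-1}Zw$. By (13), (22)–(24) and $\omega\le\|Zw\|$,
$$\mathcal V'\ge\tfrac12\omega^2-\frac KL\mathcal V-K\beta^2.$$
The integrating factor $e^{K\tau/L}$ is bounded, and $\beta$ grows exponentially at a fixed rate. Therefore
$$\int_{\tau_-}^\tau\omega^2\le K\big(\|Z(\tau)w\|^2+\beta(\tau)^2\big).$$
Now integrate (14), use (23) and (24), and apply the Cauchy–Schwarz inequality on an interval of length $O(L)$:
$$\|E(\tau)w\|\le\frac\beta L+\frac KL\int_{\tau_-}^\tau(\omega+\beta)\le\frac K{\sqrt L}\big(\|Z(\tau)w\|+\beta(\tau)\big).$$
For large $N$ this improves strictly on (20), uniformly in $w$. By continuity, (20) holds on the whole interval. □

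### D. Acquisition Time and Accuracy

The next three theorems concern the tracker (3) under the model and conventions of Section II-B. For fixed $\delta>0$, we call $[(1-\delta)k_j,(1+\delta)k_j]$ a *$\delta$-window*.

*Theorem 7:* For each $i\le p$ and each fixed $\delta>0$,
$$\|U_k^Tv_i\|^2\le N^{-1+\sqrt{k/k_i}+o(1)}\qquad(r\le k\le k_i),\tag{25}$$
$$\|U_k^Tv_i\|^2=1-o(1)\qquad((1+\delta)k_i\le k\le N^a).\tag{26}$$

*Proof:* On $[\tau_-,\tau_+]$, Lemma 6 gives, for unit $w$,
$$w^T\Lambda^2w\ge1+\|Zw\|^2-\eta\|Zw\|-\beta\ge1-o(1).$$
Hence (18), and with it (15), extends to $\tau_+$. Since $2\theta_i\tau=L\sqrt{t/k_i}$, (25) follows from Lemma 3 and (10) for $k\ge k_0$. For $k<k_0$, it follows from Lemma 2.

We next bound the singular values from below. For almost every $\tau$, $\sigma_j'=y^TZ'w$ for some pair of unit singular vectors with $Zw=\sigma_jy$. Put $\kappa=(1+\sigma_j^2)^{1/2}$. From $(\Lambda^2-\kappa^2I)w=Ew$ we obtain
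$$\sigma_jy=Q\Lambda w=\kappa Qw+Q(\Lambda+\kappa I)^{-1}Ew.$$
Suppose that either $\tau\le\tau_+$ and $\beta=o(\sigma_j)$, or $\sigma_j\ge cL$. Then $\|Ew\|=o(\sigma_j)$, by Lemma 6 or (16), respectively. Also, $\|Z\Phi w\|\le K\min(1,\sigma_j)$ by (23) and $Z\Phi=Q\Gamma\Lambda^{-1}$. Thus (13) yields
$$(\tau\sigma_j)'=\frac{\tau\sigma_j}{\sqrt{1+\sigma_j^2}}\big(y^T\Theta y+o(1)\big).\tag{27}$$

Choose $\vartheta<\theta_j$ larger than $\theta_p/4$ and larger than every $\theta_i<\theta_j$. By Lemma 5, $\sigma_j>N^{-1/2}e^{\vartheta\tau}$ at $\tau_-$. While this inequality holds, $\beta=o(\sigma_j)$. By (15), we also have $|y_i|\le\|Z_i\|/\sigma_j=o(1)$ whenever $\theta_i<\theta_j$. As long as $\sigma_j\le1/L$, (27) therefore gives $\sigma_j'\ge(\theta_j-o(1))\sigma_j$, which preserves the inequality. Hence $\sigma_j$ reaches $1/L$ by time $(1+o(1))\tau_j$.

From then on, we use only $y^T\Theta y\ge\theta_p$. By (27), $\sigma_j$ reaches 1 within a further time $O(\ln L)$. It stays above 1 and satisfies $(\tau\sigma_j)'\ge c\tau$. Consequently,
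$$\sigma_j(\tau)\ge c\,[\tau-(1+o(1))\tau_j].\tag{28}$$
At $\tau_+$ this bound is of order $L$, so (27) and (28) continue to hold until $k^*$. For $N^2\le k\le k^*$, (6), (16) and (28) give $\|F_k\|\le KN/k$. Thus (10) never fails, and $k^*=\lfloor N^a\rfloor$.

To prove (26), take a small $\delta'<\delta$. Let $m\ge i$ be the number of indices $j$ with $(1+\delta')k_j\le t$. Split $Z$ into its first $m$ rows $Z_{\rm a}$ and the remaining rows $Z_{\rm b}$. Outside the $\delta'$-windows, $Z_{\rm b}=o(1)$ by (15), and $\sigma_m\to\infty$ by (28). Inside a later window, $Z_{\rm b}=O(\delta'\tau)$, because $d\bar Y/dt=O(1)$. There, $\sigma_m\ge c\tau$ with $c$ independent of $\delta'$.

In both cases, the minimum-norm solution of $Z_{\rm a}w=e_i$ satisfies $w=o(1)$ and $Zw=e_i+O(\delta')$, where $e_i$ is the $i$th coordinate vector. Since $\|F^{1/2}Z\|\le K$, we get $F_{ii}^{1/2}\le K\delta'+o(1)$. Finally, $Q_k-Q=o(1)$ and $\delta'$ is arbitrary. □

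Thus, to leading order, each signal is acquired at the time it would need if it were alone. Neither the stronger signals nor the choice of $r\ge p$ affects (1).

*Theorem 8:* Fix $\delta>0$. For all $k\le N^a$ outside the $\delta$-windows and all $i$ with $k_i<k$, the error formula (2) holds, and
$$\lambda_{i,k}=1+\theta_i(1-k_i/k)+o(1).$$

*Proof:* Take a small $\delta'<\delta$. Consider times with $\tau\ge\tau_-$ that lie outside the $\delta'$-windows. Let $m$ be the number of thresholds $k_j<t$, and split rows as in the preceding proof. Write the polar decomposition
$$\bar Y_{\rm a}=XW,\qquad X\succ0,\qquad WW^T=I_m,\qquad P=I-W^TW.$$
For $m=0$, we set $P=I$. By (15) and (28), $Z_{\rm b}=o(1)$ and $X\succeq c\delta'tI$. In particular, $Q_{\rm b}=o(1)$.

*Step 1: The acquired directions.* We have $W\Lambda^{-1}=\sqrt{2Nt}\,X^{-1}Q_{\rm a}=o(1)$. From $\Lambda^2=Z_{\rm a}^TZ_{\rm a}+O(1)$, taking square roots gives $W\Lambda=Z_{\rm a}+O(1)$. Multiplying on the right by $\Lambda^{-1}W^T$, we find $Q_{\rm a}W^T=I+o(1)$. Since $\|Q_{\rm a}\|\le1$, this forces $Q_{\rm a}=W+o(1)$. With $\Theta_{\rm a}=\operatorname{diag}(\theta_1,\dots,\theta_m)$, it follows that
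$$\Gamma=I+W^T\Theta_{\rm a}W+o(1),\qquad\Phi=\Lambda^{-2}+o(1),\qquad\Phi W^T=o(1).\tag{29}$$

Let a dot denote $d/dt$. Since $\bar Y\bar\Psi=O(1/\tau)$, (11) gives $\dot{\bar Y}_{\rm a}=\Theta_{\rm a}W+o(1)$. Differentiating $X^2=\bar Y_{\rm a}\bar Y_{\rm a}^T$ gives
$$X(\dot X-\Theta_{\rm a})+(\dot X-\Theta_{\rm a})X=X\,o(1)+o(1)\,X.$$
Solve this entrywise in an eigenbasis of $X$. Then use $\dot W=X^{-1}(\dot{\bar Y}_{\rm a}-\dot XW)$, (11) and (29). The result is
$$\dot X=\Theta_{\rm a}+o(1),\qquad\dot W=o(1/t),\qquad\frac d{dt}(W\bar CW^T)=N[I+\Theta_{\rm a}+o(1)].\tag{30}$$

*Step 2: The idle directions.* We claim that $EP=o(1)$. Up to $\tau_+$, this follows from Lemma 6. After $\tau_+$ we have $m=p$, so $\Lambda^2P=GP$. Thus $\Lambda^{-2}GP=P$ and $PG\Lambda^{-2}=P$. Together with (29), this gives
$$\mathcal EP=\tfrac12(G\Lambda^{-2}-I)P+o(1)=\tfrac12(I-P)EP\Lambda^{-2}P+o(1).$$
By (16), $\|\mathcal EP\|\le\frac32\|EP\|+o(1)$. By (14) and (30), the derivative of $2tEP$ with respect to $t$ is $\mathcal EP+o(1)$. So $u=t\|EP\|$ satisfies $\dot u\le3u/(4t)+o(1)$. As $u=o(t)$ at $\tau_+$, integration proves the claim uniformly for all later times.

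*Step 3: Crossing the windows.* We show by induction over the distinct thresholds that
$$\begin{aligned}X&=\operatorname{diag}[\theta_i(t-k_i)]+O(\delta't),\\\bar C&=2NtI+NW^T\operatorname{diag}[(\theta_i-1)(t-k_i)]W+O(\delta'Nt),\end{aligned}\tag{31}$$
where $i\le m$ and the constants are independent of $\delta'$. For $m=0$, this is Step 2. Between windows, (30) and Step 2 preserve it.

Across a window, $\bar Y$ changes by $O(\delta't)$ and $\bar C$ by $O(\delta'Nt)$. Since the modulus is Lipschitz, the new $X$ equals the old one, padded with zeros, up to $O(\delta't)$. The old diagonal entries are at least $ct$, because distinct thresholds have a fixed ratio. Hence the old rows of $W$ change by $O(\delta')$. For the new indices, $t-k_i=O(\delta't)$. Thus (31) also holds at the end of the window.

*Step 4: Conclusion.* As $\delta'$ is arbitrary, (31) holds outside the $\delta$-windows with errors $o(t)$ and $o(Nt)$. By Lemma 3, the same expansions apply to the actual state. The inverse of the leading $m\times m$ block of $F_k$ is
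$$I+Y_{{\rm a},k}\big(C_k+Y_{{\rm b},k}^TY_{{\rm b},k}\big)^{-1}Y_{{\rm a},k}^T=\operatorname{diag}\left[\frac{\theta_i^2(k-k_i)^2}{N[2k+(\theta_i-1)(k-k_i)]}\right]+o(k/N).$$
Here we used $Y_{{\rm b},k}=o(\sqrt{Nk})$. The diagonal entries are of order $k/N$, so inversion gives (2).

Finally, $M_k=(Y_k^TY_k)^{1/2}+O(\sqrt{Nk})$, so $\lambda_{i,k}-\lambda_{r+1,k}=\theta_i(1-k_i/k)+o(1)$. Sphericalization preserves the trace, which gives $\lambda_{r+1,k}=1+o(1)$. □

We now compare the tracker with the exact EVD on the same data. Let $\hat R_k=k^{-1}\sum_{j\le k}x_jx_j^T$, and let $\hat P_k$ project on its $p$ dominant eigenvectors.

*Theorem 9:* For $2k_p\le k\le N^a$,
$$\|(I-\hat P_k)v_i\|^2=(1+o(1))\frac{N(1+\theta_i)}{\theta_i^2k},\qquad
\|(U_kU_k^T-\hat P_k)V\|^2\le\frac Nk\Big(K\frac{k_p}k+o(1)\Big).$$

*Proof:* Let $T_k=\sum_{j\le k}x_{\perp,j}z_j^T=k(I-VV^T)\hat R_kV$. Given the $z_j$, its $N-p$ rows in a basis of the noise subspace are independent Gaussian vectors with covariance $\sum z_jz_j^T$. Hence, for $k\ge k_0$,
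$$T_k^TT_k=Nk[I+\Theta+o(1)].\tag{32}$$
For $k\ge N$, the sub-Gaussian covariance bound [15] gives $\|\hat R_k-R^o\|\le K\sqrt{N/k}$, except with probability $O(e^{-N})$. First-order perturbation of the spectral projector then gives
$$(I-\hat P_k)V=-T_k(k\Theta)^{-1}+O(N/k).\tag{33}$$
This proves the first assertion.

Let $\Xi_k=T_k^TB_k$. Its increment is $T_k^T\Delta B+zx_\perp^TB_k+zx_\perp^T\Delta B$. Apply (12) to the first term, with $A=T_k/\sqrt{Nk}$. The second term is $\mathcal M(\sqrt{Nk})$, and the third is $Nz\xi^T+\tilde O(\varepsilon N)$. Therefore
$$\Delta\Xi=N(I+\Theta)Q_k+\tfrac12\Xi_k\Psi_k+\mathcal M(\varepsilon N\sqrt k)+\tilde O(\varepsilon N).$$
For $k\ge N$, (16) and (32) give $\Xi_k=O(Nk)$. Smooth $\Xi$ as in Lemma 3. For $t\ge2k_p$, (29) and (30) give
$$\frac d{dt}(\bar\Xi W^T)=N[I+\Theta+o(1)].$$
So the three matrices $T_k^TT_k$, $\Xi_kW^T$ and $WC_kW^T$ all equal $Nk(I+\Theta)+O(Nk_p)+o(Nk)$. Expanding the square yields
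$$\|B_{\perp,k}W^T-T_k\|^2\le KNk_p+o(Nk).\tag{34}$$

By (6),
$$(I-U_kU_k^T)V=VF_k-B_{\perp,k}C_k^{-1}Y_k^TF_k.$$
The expansions in Step 4 above give $F_k=O(N/k)$ and
$$C_k^{-1}Y_k^TF_k=W^T(k\Theta)^{-1}+O(k_p/k^2)+o(1/k).$$
Combining these with (33) and (34) proves the second assertion. □

When $k/(N\ln^2N)\to\infty$, the difference between the two estimates is thus negligible compared with the error of either. By (2), this condition cannot be relaxed to a large fixed multiple of $N\ln^2N$.

### E. Comparison with the Proteus Algorithms

Let $r=p=1$ and $\theta=\theta_1$. With gain $1/k$, the Proteus recursions [6, (2)–(6)] reduce to one plane rotation:
$$u_{k+1}=u_k\cos\varphi+\frac e\rho\sin\varphi,\qquad\varphi=\frac{\xi\rho}{m_k}.$$
Here $m_k=(k+1)(\lambda_{1,k}-\lambda_{2,k})$ for Proteus-1 and $m_k=(k+1)\lambda_{1,k}$ for Proteus-2. The increments of $k\lambda_{1,k}$ and $k\lambda_{2,k}$ are $\xi^2$ and $\rho^2/(N-1)$. We start both algorithms from the state of (3) at $k=1$, namely $u_1=x_1/\|x_1\|$, $\lambda_{1,1}=\|x_1\|^2$ and $\lambda_{2,1}=0$.

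*Theorem 10:* Fix $\delta\in(0,1)$. For $r=p=1$ and this initialization, with probability tending to one, $|v_1^Tu_k|\le N^{-c}$

1) for all $k\le N^{1+1/(2\theta)-\delta}$ in Proteus-2;

2) for all $k\le N^{2-\delta}$ in Proteus-1, provided that $\theta<1/2$.

*Proof:* Take $a$ large enough to cover both ranges, and put $q_k=v_1^Tu_k$. While $m_k\ge N/2$, Taylor expansion gives
$$\Delta q=\frac{(z-q_k\xi)\xi}{m_k}-\frac{Nq_k\xi^2}{2m_k^2}+\tilde O\Big(\frac{|q_k|\sqrt N}{m_k^2}+\frac N{m_k^3}\Big).$$
The conditional means of $(z-q_k\xi)\xi$ and $\xi^2$ are $\theta q_k(1-q_k^2)$ and $1+\theta q_k^2$. Since $|q_k|\le1$, the exceptional samples contribute negligibly to expectations. Hence
$$\mathbb E[q_{k+1}^2-q_k^2\mid\text{past}]\le q_k^2\Big(\frac{2\theta}{m_k}-\frac{(1-o(1))N}{m_k^2}\Big)+\tilde O(m_k^{-2}).\tag{35}$$

For Proteus-2, (5) gives $m_k\ge(1-o(1))(N+k)$; we stop the process if this fails. Let
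$$\pi_k=\prod_{j<k}\Big(1+\frac{2\theta+o(1)}{N+j}\Big)=N^{o(1)}(1+k/N)^{2\theta}.$$
By (35), $q_k^2/\pi_k+L^K\sum_{j\ge k}(N+j)^{-2}$ is a nonnegative supermartingale with initial value $\tilde O(1/N)$. The maximal inequality gives $q_k^2=\tilde O(\pi_k/N)$ at all times, which proves 1).

For Proteus-1, choose $\alpha>1$ with $2\theta\alpha<1$. At time $\lceil L\rceil$, we have $q_k^2=\tilde O(1/N)$ and $m_k=(1+o(1))N$. Let $S$ be the first later time at which $m_k\notin[N/2,\alpha N]$, $q_k^2\ge N^{-\delta/2}$, or $k\ge N^{2-\delta}$. Before $S$, the coefficient of $q_k^2$ in (35) is at most $-c/N$. Summation gives
$$\mathbb E[q_S^2]+\frac cN\,\mathbb E\sum_{L\le k<S}q_k^2=\tilde O(N^{-\delta}).$$
With probability tending to one, therefore, $q_S^2<N^{-\delta/2}$ and $\sum_{k<S}q_k^2=o(N)$. The increment $\xi^2-\rho^2/(N-1)$ has conditional mean $O(q_k^2+1/N)$. Hence (5) gives $m_S=(1+o(1))N$. It follows that $S\ge N^{2-\delta}$, which proves 2). □

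Proteus-1 is the first-order expansion of (3), so the small-gain ODE cannot distinguish the two. Their acquisition times can nevertheless differ by almost a factor $N$. Before acquisition, the reciprocal step size stays near its initial value in Proteus-1 (over the range of Theorem 10), grows like $k$ in Proteus-2, and grows like $\sqrt{2Nk}$ in the spherical tracker. Results of the same precision for colored noise, growing rank and constant gain remain open.
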